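# Fine-tuning without Transferability: Minimax Regret, Undersmoothed Pre-training, and the Cost of Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source-model-augmented residual tuning (SMART) fits a simple head on top of a frozen pre-trained model. Its theory assumes that the target regression function is exactly a head applied to the source regression function. We remove this assumption. The target is arbitrary, and the learner competes with an oracle that knows the source function and the best head. For Hölder source functions and smooth heads, we determine the minimax regret for all source and target sample sizes $N\ge n$ and every level of misspecification. The bounds match up to constants, apart from a logarithm at one smoothness value. The optimal procedure undersmooths in pre-training, fits the head, and then takes one gradient step at the resolution of the source model. By contrast, freezing any model that is rate-optimal on the source task leaves a worst-case regret of the order of its error, rather than its squared error. For hierarchical composition models we obtain a different rate, whose exponent is sharp over that family when the effective smoothness is at most one. Thus two source classes with the same rate under transferability can have polynomially different rates without it.

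## 1 Introduction

Chai, Fan, Gao and Yin (2026) explain the success of fine-tuning through a structural model: the target regression function is a simple function, here called the *head*, of a few covariates and the source regression function. Under this model one should estimate the source function as accurately as possible, freeze it, and fit the head. The excess risk is the squared source error plus the cost of learning the head, and this is minimax optimal up to logarithms.

Two real tasks are rarely related exactly in this way. A source function can still be a valuable feature when it leaves part of the target unexplained. The natural goal is then to predict as well as the best head applied to the true source function. This is the limit that SMART approaches as both samples grow. We ask how fast it can be matched, and by what procedure.

The unexplained part of the target can correlate with the error of the source model, so that error enters at first order. This changes the optimal rate, the way the source model should be trained, and the decision to freeze it.

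### 1.1 Problem Formulation

We observe independent i.i.d. samples of size $N$ from the source and $n$ from the target, with $N\ge n\ge2$ and responses in $[-1,1]$. The covariate laws are $P$ and $Q$, and the regression functions are $g=g^P$ and $m=g^Q$. All four are unknown. The function $g$ belongs to a known class $\mathcal G$. **No smoothness of $m$, and no relation between $m$ and $g$, is assumed.**

**Regret.** Let $\mathcal H$ be a class of heads, and write $(h\circ s)(x)=h(x,s(x))$. With $R(f)=\mathbb E(y^Q-f(x^Q))^2$, define
$$
\operatorname{Reg}(\widehat m)=R(\widehat m)-\min_{h\in\mathcal H}R(h\circ g).
$$
Let $h^*$ attain the minimum, and put $f^*=h^*\circ g$.

**Level of misspecification.** We index the problem by a number $\Delta\in[0,2]$ such that
$$
\|m-f^*\|_Q\le\Delta .
$$
The case $\Delta=0$ is the transferability assumption of Chai et al., and the regret is then their excess risk. The case $\Delta=2$ is no restriction. Our estimators do not use $\Delta$.

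Regret can be negative. We prove lower bounds for its expectation and upper bounds for the expectation of its positive part.

### 1.2 Preview of Main Results

Let $\gamma$ and $\gamma_h$ be the dimension-adjusted smoothness of the source class and the head class. Put
$$
\delta=N^{-\frac{\gamma}{2\gamma+1}},\qquad k_*=N^{\frac1{2\gamma+1}},\qquad r=n^{-\frac{\gamma_h}{2\gamma_h+1}},
$$
so that $\delta=k_*^{-\gamma}$ and $\delta^2=k_*/N$. Under transferability the optimal rate is $r^2+\delta^2$.

For a Hölder source class, with $\gamma=\beta/d$, we show that the minimax regret is $r^2+\rho_H$, where
$$
\rho_H=\delta^2+\sup_{k\ge1}\min\Big\{\frac kN,\ \Delta k^{-\gamma},\ \Big(\frac{k^{1-4\gamma}}n\Big)^{1/3}\Big\}.\tag{1}
$$
For an unrestricted target this becomes
$$
\rho_H\asymp\begin{cases}\min\big\{N^{-\frac{\gamma}{1+\gamma}},\ \delta^2(N/n)^{\frac1{4\gamma+2}}\big\},&\gamma>1/4,\\[2pt]
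\min\big\{N^{-\frac{\gamma}{1+\gamma}},\ n^{-\frac{\gamma}{1-\gamma}}\big\},&\gamma<1/4.\end{cases}
$$
Above the threshold $\gamma=1/4$, dropping transferability is free when $N\asymp n$, and the two sample sizes interact multiplicatively as $N$ grows. Below it, additional source data do not improve the rate until $N$ exceeds $n^{(1+\gamma)/(1-\gamma)}$.

For hierarchical composition models, $\rho_H$ is replaced by
$$
\rho_C=\delta^2+\sup_{k\ge k_*}k^{-\gamma}\min\big\{\Delta,\sqrt{k/n}\big\}.\tag{2}
$$

The table illustrates the results for $\beta=2$, $d=6$, $N=n^{3/2}$ and smooth univariate heads. The target is unrestricted in all rows but the first.

| Setting | Order of the worst-case regret |
|---|---|
| Exact transferability | $n^{-3/5}$ |
| Frozen model that is rate-optimal on the source | at least $n^{-3/10}$ |
| Frozen model, any pre-training | at least $n^{-3/8}$ |
| Any fine-tuning of a model known only to be $\delta$-accurate | at least $n^{-13/30}$ |
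| **Minimax procedure** | $n^{-9/20}$ |
| Compositional classes with the same $\gamma$ | exponent arbitrarily close to $-1/3$ |

### 1.3 Related Works

**Nonparametric transfer learning.** The closest work is Chai et al. (2026), whose benchmark and function classes we adopt. We take the covariates as observed and do not treat their latent factors. Cai and Pu (2024) and Lin and Reimherr (2024) obtain minimax rates when the tasks differ by a small or smooth function. Li and Zhang (2026) and Zhou (2026) study regression assisted by a black box. These works estimate a target function that lies in a specified class. Multiplicative two-sample rates also arise from singular designs or known linear links (Zamolodtchikov, 2026; Xiang, Zhou and Yang, 2026). Here they occur with $P=Q$ and come from misspecification.

**Learning under misspecification.** Rakhlin, Sridharan and Tsybakov (2017) compare risk and regret for one sample. They prove regret bounds $n^{-2\gamma/(2\gamma+1)}$ for $\gamma>1/2$ and $n^{-\gamma}$ for $\gamma<1/2$, and give an example with lower bound $n^{-\gamma/(1-\gamma)}$. Our Hölder lower bound is a two-sample version of their hypercube argument. We use the star estimator of Audibert (2007) and its analysis by Liang, Rakhlin and Sridharan (2015). Minimizing one task's risk under a constraint from the other appears in Hanneke and Kpotufe (2019).

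**Undersmoothing.** A low-bias first stage is a classical device for estimating functionals and for regression on generated covariates (Goldstein and Messer, 1992; Mammen, Rothe and Schienle, 2012). There the added variance is averaged out. In prediction it is paid in full, which leads to a different balance. Theorem 6(a) is related to the bias–variance lower bounds of Derumigny and Schmidt-Hieber (2023). Hedges (2025) observes in ridge regression that source-optimal and transfer-optimal regularization differ.

**Unfreezing.** Kumar et al. (2022) recommend fitting the head before updating the whole model. Our procedure follows that order. Its last stage is one step of $L_2$-boosting (Bühlmann and Yu, 2003), with step sizes chosen for regret.

### 1.4 Notation and preliminaries

We write $\|\cdot\|_Q$ for the $L_2(Q)$ norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L_2$ norm and inner product. The *entropy* of a class at scale $t\in(0,1]$ is the logarithm of the smallest size of a sup-norm $t$-net contained in it. Constants in $\lesssim$ depend only on the fixed parameters in the assumptions, and never on $N$, $n$, $\Delta$ or the number $M$ below.

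**Hölder smoothness.** Let $\ell=\lceil\beta\rceil-1$. The ball $C^\beta(A)$ consists of functions whose derivatives up to order $\ell$ are bounded by $A$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $A$. Throughout, $A\ge1$ is fixed. In lower bounds it is taken sufficiently large.

## 2 Model

### 2.1 Heads

**Assumption 1.** Each head maps $\mathcal X\times[-2,2]$ to $[-1,1]$ and is $A$-Lipschitz in its last argument. The class $\mathcal H$ is a union of at most $M$ compact classes, each with entropy at most $At^{-1/\gamma_h}$, where $\gamma_h>1/2$.

The union allows variable selection. Choosing a bounded number of coordinates among $p$ gives $\log M\lesssim\log p$.

### 2.2 Compositional source functions

**Assumption 2.** We have $dQ/dP\le A$. The class $\mathcal G$ is a union of at most $M$ classes of functions into $[-1,1]$, each with entropy at most $At^{-1/\gamma}$.

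The main example is the hierarchical composition model (Kohler and Langer, 2021; Schmidt-Hieber, 2020). Its members are compositions of bounded depth. Each component has a *type* $(\beta',d')$ from a fixed finite list, meaning that it is $d'$-variate with bounded Hölder norm of order $\beta'\ge1$. The components are Lipschitz, so their nets can be composed. The entropy bound for Hölder balls then gives the entropy condition with $\gamma=\min\beta'/d'$.

### 2.3 Hölder source functions

**Assumption 3.** The domain is $[0,1]^d$. The density of $P$ lies in $[1/A,A]$, and that of $Q$ is at most $A$. We have $g\in C^\beta(A)$ with $\beta>0$, and $\gamma=\beta/d$. Assumption 1 holds with $M=1$, and $\mathcal H\subset C^{(\beta\vee1)+1}(A)$.

## 3 Methodology

For a source model $s$,
$$
\operatorname{Reg}(h^*\circ s)=\|h^*\circ s-f^*\|_Q^2-2\int(m-f^*)(h^*\circ s-f^*)\,dQ.\tag{3}
$$
Transferability makes the cross term vanish. Both procedures below are designed to control it.

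We describe them with up to three independent target folds of size $n$. Splitting one sample instead changes only constants.

### 3.1 The star estimator

Given a class $\mathcal F$ and a target fold, first find a least squares fit $f_1\in\mathcal F$. Then minimize the same criterion over $\{\lambda f_1+(1-\lambda)f_2:\lambda\in[0,1],\,f_2\in\mathcal F\}$. The result is the *star estimator*. For a convex class it is ordinary least squares.

### 3.2 Fine-tuning in a trust region

For each pair $(\mathcal G_0,\mathcal H_0)$ of constituent classes in Assumptions 1 and 2, proceed as follows.

1. Let $\widehat g$ be the source least squares fit over a minimal $\delta$-net of $\mathcal G_0$.
2. Let $\mathcal T$ consist of the members of $\mathcal G_0$ within distance $C_0\delta$ of $\widehat g$ in the empirical source $L_2$ norm, where $C_0$ is a large constant.
3. On the first fold, compute the star estimator over $\{h\circ\widehat g:h\in\mathcal H_0\}$.
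4. For each power of two $k\in[k_*,8n]$, let $\mathcal T_k$ be a minimal $k^{-\gamma}$-net of $\mathcal T$. On the first fold, compute the star estimator over $\{h\circ g':h\in\mathcal H_0,\ g'\in\mathcal T_k\}$.

The estimator $\widehat m_C$ is the star estimator over all these candidates, computed on the second fold.

### 3.3 Undersmoothed pre-training and one gradient step

Under Assumption 3, let $J\ge0$ be an integer and let $K$ be a power of $2^d$ with
$$
k_*\le K\le3\cdot2^dN^{1/(1+\gamma)}.\tag{4}
$$

**Pre-training.** Divide $[0,1]^d$ into $K$ equal cubes. On each, fit a polynomial of degree $\ell$ to the source data by least squares. Call the result $\widetilde g$, and let $s$ be its truncation to $[-2,2]$. The source-optimal choice would be $K\asymp k_*$.

**Head.** Let $\widehat f$ be the star estimator over $\{h\circ s:h\in\mathcal H\}$ on the first fold.

**Gradient step.** Put $k_j=2^{jd}K$. Let $\Pi_j$ be the Lebesgue $L_2$ projection onto piecewise polynomials of degree $2\ell$ on $k_j$ equal cubes. Set $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$. Define the finite-rank operator $\Lambda=\sum_j\lambda_jD_j$, where
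$$
\lambda_j=\frac1{144A}\Big[\big(nk_j^{-1-2\gamma}\big)^{1/3}\mathbf 1\{j<J\}+\sqrt{n/N}\,\mathbf 1\{j=0\}\Big].\tag{5}
$$
Writing $\Lambda(x,x')$ for its kernel, compute on the second fold
$$
u(x)=\frac1n\sum_{i=1}^n\Lambda(x,x_i)\big(y_i-\widehat f(x_i)\big).
$$
Let $\widehat m_{K,J}$ be the truncation of $\widehat f+u$ to $[-1,1]$.

**Tuning.** The estimator $\widehat m_H$ is the star estimator, on the third fold, over all $\widehat m_{K,J}$ with $K$ as in (4) and $J\le C\log N$, for a large constant $C$. If $N>n^{(2\gamma+1)/\gamma}$, we first discard the surplus source observations.

Undersmoothing reduces the systematic part of the cross term in (3). The gradient step handles what remains: if the residual $m-f^*$ correlates with the source bias, it has energy in the range of $\Lambda$, and the step converts some of that energy into a gain over the oracle.

## 4 Theory for compositional source models

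### 4.1 Upper bound

**Theorem 1 (Trust-region fine-tuning).** Under Assumptions 1 and 2, for every $\Delta\in[0,2]$,
$$
\mathbb E[\operatorname{Reg}(\widehat m_C)]_+\lesssim\rho_C+r^2+\frac{\log M}n .
$$
When $\gamma=1/2$, the term $\rho_C$ is multiplied by $\log n$.

Explicitly,
$$
\rho_C=\delta^2+\begin{cases}\min\{\Delta\delta,\ \delta^2\sqrt{N/n}\},&\gamma\ge1/2,\\ \min\{\Delta\delta,\ \Delta^{1-2\gamma}n^{-\gamma}\},&\gamma<1/2.\end{cases}
$$
For $\Delta\le\delta$ this gives the rate $\delta^2+r^2+(\log p)/n$ of Chai et al. The procedure benefits from unfreezing once $n\Delta^2$ exceeds $k_*$, the effective dimension of the source model.

### 4.2 Minimax lower bound

Let $\mathfrak M(\mathcal G,\Delta)=\inf_{\widehat m}\sup\mathbb E\operatorname{Reg}(\widehat m)$. The infimum is over all estimators based on both samples. The supremum is over all problems with $g\in\mathcal G$, misspecification at most $\Delta$, and $P=Q$ uniform. Our lower bounds need only that the source model may be left unchanged.

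**Condition 1.** Some $h\in\mathcal H$ satisfies $h(x,t)=t$ for $|t|\le1/2$.

**Theorem 2 (Lower bound for compositions).** Suppose Condition 1 holds.

(a) Let $1\le\beta\le d$, $\gamma=\beta/d$, and let $q\ge2$ be an integer. Let $\mathcal G$ be the hierarchical composition model on $[0,1]^{d+q}$ with depth at most $q+2$ and types $(\beta,d)$, $(2,2)$, $(1,1)$. Then
$$
\mathfrak M(\mathcal G,\Delta)\gtrsim\rho_C^{\,q/(q-1)}.
$$

(b) For every $\gamma>0$, there is a class $\mathcal G$ on $[0,1]^2$ with entropy $O(t^{-1/\gamma})$ such that $\mathfrak M(\mathcal G,\Delta)\gtrsim\rho_C/(\log N)^\gamma$.

The class in (a) has effective smoothness $\gamma$ for every $q$. Hence no better power than $\rho_C$ holds across composition models with that smoothness. We do not determine the exact rate of each individual composition model.

## 5 Theory for Hölder source models

### 5.1 Oracle-type upper bound

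**Theorem 3 (Oracle-type bound).** Under Assumption 3, for $K$ as in (4) and $J\ge0$,
$$
\mathbb E[\operatorname{Reg}(\widehat m_{K,J})]_+\lesssim r^2+\frac KN+\sum_{j<J}\Big(\frac{k_j^{1-4\gamma}}n\Big)^{1/3}+\Delta k_J^{-\gamma}.
$$

The four terms are the cost of the head, the variance of pre-training, the cost of the gradient step, and the uncorrected part of the cross term.

### 5.2 Optimal bound

**Theorem 4 (Adaptive rate).** Under Assumption 3, for every $\Delta\in[0,2]$,
$$
\mathbb E[\operatorname{Reg}(\widehat m_H)]_+\lesssim r^2+\rho_H .
$$
When $\gamma=1/4$, the term $\rho_H$ is multiplied by $\log n$.

Solving for the crossing points in (1) gives
$$
\rho_H\asymp\delta^2+\begin{cases}\min\big\{(\Delta N^{-\gamma})^{\frac1{1+\gamma}},\ \delta^2(N/n)^{\frac1{4\gamma+2}}\big\},&\gamma\ge1/4,\\[2pt] \min\big\{(\Delta N^{-\gamma})^{\frac1{1+\gamma}},\ (\Delta^{1-4\gamma}n^{-\gamma})^{\frac1{1-\gamma}}\big\},&\gamma<1/4.\end{cases}
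$$
In the regime $\rho_H\asymp\delta^2(N/n)^{1/(4\gamma+2)}$, the tuning used in the proof is simple. The pre-trained model is larger than the source-optimal one by the factor $(N/n)^{1/(4\gamma+2)}$. The leading step size is $\lambda_0\asymp\sqrt{n/N}$, whatever the smoothness. Pooling the two samples would give the target only weight $n/N$.

### 5.3 Minimax optimal lower bound

**Theorem 5 (Matching lower bound).** Under Condition 1, $\mathfrak M(C^\beta(A),\Delta)\gtrsim\rho_H$.

In particular, let $\mathcal H$ consist of the $[-1,1]$-valued functions of $(x_2,\dots,x_b,t)$ in $C^\alpha(A)$, where $1\le b\le d$, $\alpha\ge(\beta\vee1)+1$ and $\gamma_h=\alpha/b>1/2$. If $\gamma\ne1/4$, then
$$
\mathfrak M(C^\beta(A),\Delta)\asymp r^2+\rho_H
$$
uniformly over $N\ge n\ge2$ and $\Delta\in[0,2]$.

### 5.4 Limits of frozen and source-optimal models

A *frozen pipeline* computes a model $\widehat s$ from the source sample and outputs $\widehat h\circ\widehat s$. The head $\widehat h\in\mathcal H$ may depend on all the data in any way.

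**Theorem 6 (Separations).** Let $\mathcal G=C^\beta(A)$, let $P=Q$ be uniform, and let $\Delta\ge\delta$. Suppose that Condition 1 and Assumption 1 hold with $M=1$ and $\gamma_h>\gamma$, and that the heads do not depend on $x_1$. For large $N$, the worst-case expected regret is at least a constant multiple of:

(a) $\Delta\delta$, for every frozen pipeline with $\sup_g\mathbb E\|\widehat s-g\|_2^2\le C_1\delta^2$, where the constant depends on $C_1$;

(b) $(\Delta N^{-\gamma})^{1/(1+\gamma)}$, for every frozen pipeline, provided that $1/\gamma>1+1/\gamma_h$;

(c) $\min\{\Delta\delta,\ \delta^2(N/n)^{1/3}\}$, for every learner that receives only the target sample and an arbitrary function $s$ with $\|s-g\|_\infty\le\delta$.

Part (a) applies to every rate-optimal source estimator. Part (b) shows that better pre-training alone need not reach the minimax rate. Part (c) shows that better fine-tuning alone need not reach it either, if accuracy is the only guarantee on the source model. All three bounds are polynomially larger than $r^2+\rho_H$ in the example of Section 1.2.

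## References

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Chai, J., Fan, J., Gao, C. and Yin, Q. (2026). SMART fine-tuning factor augmented neural Lasso. arXiv:2604.12288.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.* 20.

Hanneke, S. and Kpotufe, S. (2019). On the value of target data in transfer learning. *NeurIPS*.

Hedges, C. E. (2025). Source-optimal training is transfer-suboptimal. Preprint.

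Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.

Kumar, A., Raghunathan, A., Jones, R., Ma, T. and Liang, P. (2022). Fine-tuning can distort pretrained features and underperform out-of-distribution. *ICLR*.

Li, S. and Zhang, L. (2026). Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Lin, H. and Reimherr, M. (2024). Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* 40.

Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.

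Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

# Appendix

**Overview of Appendix.** Appendix A states two technical lemmas and proves the results of Section 4. Appendix B proves those of Section 5. The lemmas are proved in Appendix C.

## A Proofs for compositional source models

### A.1 Technical lemmas

**Lemma 1 (Star estimator).** Let $\widehat f$ be the star estimator over a fixed class $\mathcal F$. Fix $f\in\mathcal F$, and put
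$$
Z=\Big[R(\widehat f)-R(f)+\tfrac1{36}\|\widehat f-f\|_Q^2\Big]_+ .
$$
Let $\mathcal H_0$ be a constituent class in Assumption 1, and let $s:\mathcal X\to[-2,2]$ be fixed.

(i) If $\mathcal F$ is finite and bounded by one, then $\mathbb EZ\lesssim\log(n|\mathcal F|)/n$.

(ii) If $\mathcal F=\{h\circ s:h\in\mathcal H_0\}$, then $\mathbb EZ\lesssim r^2$.

(iii) Let $k_*\le k\le8n$. Suppose that $\mathcal G'$ is a finite class with entropy $O(t^{-1/\gamma}\wedge k)$, and that $\|g'-s\|_Q\lesssim\delta$ for all $g'\in\mathcal G'$. If $\mathcal F=\{h\circ g':h\in\mathcal H_0,\ g'\in\mathcal G'\}$, then
$$
\mathbb EZ\lesssim r^2+\delta^2+\frac{k_*^{1/2-\gamma}+k^{1/2-\gamma}}{\sqrt n}.
$$
The last term is multiplied by $\log n$ when $\gamma=1/2$.

For the second lemma, fix a smooth nonzero function $\psi$ supported inside $[0,1]^d$, with $|\psi|\le1$ and $\int\psi\,dx_1=0$. Put $v=\|\psi\|_2^2$. When $k$ is a $d$-th power, let $\psi_c$ be the copy of $\psi$ rescaled to the $c$-th of $k$ equal cubes. Draw independent uniform signs $\theta_c$, and set
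$$
\phi=\sum_c\theta_c\psi_c,\qquad g=\varepsilon\phi,\qquad m=a\phi,\qquad \varepsilon=c_1k^{-\gamma}\le a\le\tfrac12 .\tag{6}
$$
Covariates are uniform and responses are $\pm1$. We fix $c_1\le1/4$ small enough that $g\in C^\beta(A)$. Under Condition 1, the misspecification is at most $a-\varepsilon$.

**Lemma 2 (Aligned hypercubes).** Under Condition 1, every predictor in (6) satisfies
$$
\operatorname{Reg}(\widehat m)\ge\|\widehat m\|_2^2-2a\langle\phi,\widehat m\rangle+a\varepsilon v.\tag{7}
$$
For any observation $W$, the posterior mean $\bar\phi=\mathbb E[\phi\mid W]$ satisfies
$$
\mathbb E\|\bar\phi\|_2^2\le2v\,I(\theta;W)/k,\tag{8}
$$
where $I$ is mutual information. The information is at most $N\varepsilon^2$ for the source sample, and at most $N\varepsilon^2+na^2$ for both samples. Consequently, every estimator satisfies
$$
\mathbb E\operatorname{Reg}(\widehat m)\ge a\varepsilon v/2\quad\text{if }\ Na\varepsilon\le k/8\ \text{ and }\ na^3\le k\varepsilon/8.\tag{9}
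$$

Taking $a=\varepsilon$ and the smallest $d$-th power $k\ge k_*$ gives
$$
\mathfrak M(C^\beta(A),0)\gtrsim\delta^2.\tag{10}
$$

### A.2 Proof of Theorem 1

There are $O(M^2\log n)$ candidates, and $(\log n)/n\lesssim r^2$. By Lemma 1(i), it suffices to bound the regret of one candidate. Take the constituent classes containing $g$ and $h^*$.

The $\delta$-net has log-cardinality $O(k_*)=O(N\delta^2)$. Apply Bernstein's inequality to the excess losses $(y-g')^2-(y-g)^2$ of its members, and to the squared differences of pairs of members. Each of these variables is bounded and has variance at most a constant times its mean. A union bound shows that, outside an event of probability $O(e^{-k_*})=O(\delta^2)$:

- $\|\widehat g-g\|_P\lesssim\delta$;
- on $\mathcal G_0$, the empirical and population squared distances are each at most a constant times the other, plus $O(\delta^2)$.

For large $C_0$, it follows that $g\in\mathcal T$. Since $dQ/dP\le A$, we also have $\|g'-\widehat g\|_Q\lesssim\delta$ for all $g'\in\mathcal T$. Regret is bounded by $4$, so we may condition on such a source sample.

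By (3) and the Cauchy–Schwarz inequality,
$$
\operatorname{Reg}(h^*\circ g')\lesssim\|g'-g\|_Q^2+\Delta\|g'-g\|_Q .\tag{11}
$$

**Case 1: $n\Delta^2\le k_*$.** By Lemma 1(ii) and (11), the frozen candidate has expected positive regret $O(r^2+\delta^2+\Delta\delta)$. The term $k=k_*$ in (2) equals $\Delta\delta$.

**Case 2: $n\Delta^2>k_*$.** Choose a power of two $k\in[n\Delta^2,2n\Delta^2]$. Some $g'\in\mathcal T_k$ has $\|g'-g\|_\infty\le k^{-\gamma}$. Lemma 1(iii) and (11) give the bound
$$
r^2+\delta^2+\Delta k^{-\gamma}+k_*^{-\gamma}\sqrt{k_*/n}+k^{-\gamma}\sqrt{k/n},
$$
with the stated logarithm when $\gamma=1/2$. Evaluating (2) at $k_*$ and at $n\Delta^2$ shows that this is $O(r^2+\rho_C)$. ∎

### A.3 Proof of Theorem 2

The construction hides a different unknown frequency in each cube.

**Step I: A Bayes bound.** Write the covariate as $(x,z)\in[0,1]^d\times[0,1]^q$. Let $k\ge k_*$ be a $d$-th power, and divide the $x$-domain into $k$ equal cubes. The *core* of a cube is the concentric cube of half its side length. Let $0\le\chi_c\le1$ be rescaled copies of one smooth bump, supported inside cube $c$ and equal to one on its core.

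For an integer $T$, draw $\theta_c$ independently and uniformly from $\{1,\dots,T\}^q$. Put $a=\frac18\min\{\Delta,\sqrt{k/n}\}$, and let $0<\varepsilon\le a\wedge k^{-\gamma}$. On cube $c$, define
$$
g=\varepsilon\sin\big(2\pi\chi_c(x)\,\theta_c^\top z\big),\qquad m=g+a\,\mathbf 1_{\rm core}(x)\sin(2\pi\theta_c^\top z).
$$
Responses are $\pm1$. With $v_0=2^{-d-1}$, we have $\|m-g\|_2^2=a^2v_0\le\Delta^2$.

Fix $c$ and reveal all the other frequencies, which can only help the learner on cube $c$. Let $\mathbb P_\vartheta$ be the law of the data when $\theta_c=\vartheta$, and let $\bar{\mathbb P}$ be the average of these laws. Changing $\theta_c$ affects a set of measure $1/k$, and all regression functions are bounded by $1/2$. Therefore
$$
1+\chi^2(\mathbb P_\vartheta\|\mathbb P_{\vartheta'})\le\exp\{C(N\varepsilon^2+na^2)/k\}\le C'.
$$
By convexity, the same bound holds with $\bar{\mathbb P}$ as the second argument. The posterior $\pi$ of $\theta_c$ thus satisfies
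$$
\mathbb E\sum_\vartheta\pi(\vartheta)^2=T^{-2q}\sum_\vartheta\big(1+\chi^2(\mathbb P_\vartheta\|\bar{\mathbb P})\big)\le C'T^{-q}.
$$

The functions $\sin(2\pi\vartheta^\top z)$ are orthogonal, with squared norm $1/2$. Hence the Bayes risk for $m$, summed over the cores, is at least $(a+\varepsilon)^2v_0(1-C'T^{-q})$. Subtracting the error $a^2v_0$ of the identity head gives
$$
\mathbb E\operatorname{Reg}(\widehat m)\ge v_0\big(2a\varepsilon-4C'a^2T^{-q}\big)\ge v_0a\varepsilon\quad\text{if }T^q\ge4C'a/\varepsilon.\tag{12}
$$

The supremum in (2) is attained at $k_*$ or at $n\Delta^2$. After rounding, we can choose $k\lesssim N$ with $\rho_C\asymp\delta^2+ak^{-\gamma}$. Both classes below contain a Hölder ball of effective smoothness $\gamma$, so (10) applies to them. If $a<k^{-\gamma}$, then $\rho_C\lesssim\delta^2$ and we are done. Assume from now on that $a\ge k^{-\gamma}$.

**Step II: Part (a).** Take $\tau=c_2k^{-\gamma}$ with $c_2$ small, and $\varepsilon=\tau/(2\pi T)$. Then
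$$
g=\varepsilon\sin\Big(\varepsilon^{-1}\sum_{l=1}^qz_lg_l(x)\Big),\qquad g_l=\tau\sum_c\frac{\theta_{c,l}}T\chi_c .
$$
Each $g_l$ has type $(\beta,d)$. Sums and products on a bounded range have type $(2,2)$. The map $t\mapsto\varepsilon\sin(t/\varepsilon)$ is $1$-Lipschitz. Thus $g\in\mathcal G$.

The condition in (12) holds for $T=\lceil(C''ak^\gamma)^{1/(q-1)}\rceil$ with $C''$ large. Since $a\le1$,
$$
a\varepsilon\gtrsim ak^{-\gamma}(ak^\gamma)^{-1/(q-1)}\ge(ak^{-\gamma})^{q/(q-1)}.
$$
Together with (10), this proves (a).

**Step III: Part (b).** Take $d=q=1$. For each $k\ge2$, use $\varepsilon_k=c_2(k\log k)^{-\gamma}$ and $T_k=\lceil C''k^{2\gamma}\rceil$. Let $\mathcal G$ consist of all the resulting source functions, together with the functions of $x$ in $C^\gamma(A)$ that are bounded by one.

The number of constructed functions with $\varepsilon_k>t$ is at most $\sum_{k:\varepsilon_k>t}T_k^k$, whose logarithm is $O(t^{-1/\gamma})$. The others have sup norm at most $t$. So $\mathcal G$ has the required entropy. For large $C''$, (12) applies and gives $a\varepsilon_k\gtrsim ak^{-\gamma}/(\log N)^\gamma$. ∎

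## B Proofs for Hölder source models

### B.1 Proof of Theorem 3

Define the nonrandom functions
$$
\mu=(m-f^*)\frac{dQ}{dx},\qquad w(x)=\partial_th^*(x,g(x)).
$$
Then $\|\mu\|_2\le\sqrt A\,\Delta$, and $w$ has bounded $C^\beta$ norm. Put $f=h^*\circ s$. Since $K\ge k_*$ and $N\ge n$, we have $K^{-2\gamma}\le K/N$ and $\lambda_j\le1/(72A)$.

**Step I: The pre-trained model.** On each cube, use monomials rescaled to that cube. The expected unnormalized Gram matrix has all eigenvalues of order $N/K$. By the matrix Chernoff inequality (Tropp, 2012), the same holds for all $K$ empirical Gram matrices, except with probability at most $CKe^{-cN/K}$. By (4) this probability is $O(1/N)$. Regret is bounded, so we condition on source covariates in the good event.

Write $\widetilde g=\bar g+\zeta$, where $\bar g$ is the conditional mean. The least squares weights reproduce polynomials of degree $\ell$ and have bounded $\ell_1$ norm. On each cube, $\bar g$ is therefore within $O(K^{-\gamma})$ of a Taylor polynomial of $g$. This gives $\|\bar g-g\|_\infty\lesssim K^{-\gamma}$. By equivalence of norms on polynomials, it also shows that the derivatives of $\bar g$ are bounded on each cube.

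The coefficient vectors of $\zeta$ are centered and independent across cubes. Their covariances are bounded by the inverse Gram matrices. Hence, for every fixed $F\in L_2$,
$$
\mathbb E\|\widetilde g-g\|_Q^2\lesssim K/N,\qquad\mathbb E\langle F,\zeta\rangle^2\lesssim\|F\|_2^2/N.\tag{13}
$$

**Step II: The cross term.** Since $|g|\le1$, truncation satisfies $|s-\widetilde g|\le(\widetilde g-g)^2$. The derivative $\partial_th^*$ is Lipschitz, so
$$
|f-f^*-w(\widetilde g-g)|\lesssim(\widetilde g-g)^2 .
$$
With $B=w(\bar g-g)$, identity (3) yields
$$
\operatorname{Reg}(f)\le C\|\widetilde g-g\|_Q^2+2|\langle\mu,B\rangle|+2|\langle\mu,w\zeta\rangle|.\tag{14}
$$

We have $\|B\|_\infty\lesssim K^{-\gamma}$, and $B$ has bounded $C^\beta$ norm on each cube. Taylor approximation on the finer cubes gives $\|D_jB\|_2\lesssim k_j^{-\gamma}$ for every $j\ge0$. Apply Young's inequality for $j<J$ and Cauchy–Schwarz to the remaining levels:
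$$
2|\langle\mu,B\rangle|\le\tfrac14\langle\mu,\Lambda\mu\rangle+C\sum_{j<J}\frac{k_j^{-2\gamma}}{\lambda_j}+C\Delta k_J^{-\gamma}.\tag{15}
$$

Next write $w=w_0+w_1$, where $w_0$ is a Taylor polynomial of degree $\ell$ on each cube and $\|w_1\|_\infty\lesssim K^{-\gamma}$. By (13),
$$
\mathbb E|\langle\mu,w_1\zeta\rangle|\lesssim K^{-\gamma}N^{-1/2}\le K/N.
$$
The product $w_0\zeta$ lies in the range of $D_0$. So $X=\langle\mu,w_0\zeta\rangle=\langle w_0D_0\mu,\zeta\rangle$ satisfies $\mathbb EX^2\lesssim\|D_0\mu\|_2^2/N$. With the convention $0/0=0$,
$$
2|X|\le\tfrac14\lambda_0\|D_0\mu\|_2^2+\frac{4X^2}{\lambda_0\|D_0\mu\|_2^2}.
$$
By (5), the last term has expectation $O(1/(N\lambda_0))=O(1/n)$. Combining these bounds with (14) and (15),
$$
\operatorname{Reg}(f)\le\tfrac12\langle\mu,\Lambda\mu\rangle+Z_1,\tag{16}
$$
where $Z_1\ge0$ and
$$
\mathbb EZ_1\lesssim\frac KN+\frac1n+\sum_{j<J}\frac{k_j^{-2\gamma}}{\lambda_j}+\Delta k_J^{-\gamma}.
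$$

**Step III: The head.** By Lemma 1(ii), applied conditionally on the source sample,
$$
R(\widehat f)\le R(f)-\tfrac1{36}\|\widehat f-f\|_Q^2+Z_2,\qquad Z_2\ge0,\quad\mathbb EZ_2\lesssim r^2.\tag{17}
$$

**Step IV: The gradient step.** Condition on $\widehat f$. Put $\widehat\mu=(m-\widehat f)\,dQ/dx$ and $S=\langle\widehat\mu,\Lambda\widehat\mu\rangle$. The mean of $u$ is $\Lambda\widehat\mu$. Write $u_0=u-\Lambda\widehat\mu$. The residuals are bounded by $2$, so
$$
\mathbb E\|u_0\|_2^2\le\frac{4A}n\operatorname{tr}(\Lambda^2)\lesssim\frac1n\sum_j\lambda_j^2k_j,\qquad
\mathbb E\langle\widehat\mu,u_0\rangle^2\le\frac{4A}n\|\Lambda\widehat\mu\|_2^2\le\frac Sn .
$$
Using $2A\|\Lambda\widehat\mu\|_2^2\le S/2$ and Young's inequality,
$$
\begin{aligned}
R(\widehat f+u)-R(\widehat f)&=-2\langle\widehat\mu,u\rangle+\|u\|_Q^2\\
&\le-2S+2|\langle\widehat\mu,u_0\rangle|+2A\|\Lambda\widehat\mu\|_2^2+2A\|u_0\|_2^2\\
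&\le-S+Z_3,
\end{aligned}\tag{18}
$$
where $Z_3=2\langle\widehat\mu,u_0\rangle^2/S+2A\|u_0\|_2^2$. Its expectation is $O\big(n^{-1}(1+\sum_j\lambda_j^2k_j)\big)$.

Finally, $\|\widehat\mu-\mu\|_2^2\le A\|\widehat f-f^*\|_Q^2$. The bound $\lambda_j\le1/(72A)$ then gives
$$
S\ge\tfrac12\langle\mu,\Lambda\mu\rangle-\tfrac1{72}\|\widehat f-f^*\|_Q^2
\ge\tfrac12\langle\mu,\Lambda\mu\rangle-\tfrac1{36}\|\widehat f-f\|_Q^2-\tfrac1{36}\|f-f^*\|_Q^2.\tag{19}
$$

**Step V: Conclusion.** Combine (16)–(19). The terms $\langle\mu,\Lambda\mu\rangle$ and $\|\widehat f-f\|_Q^2$ cancel. Truncation to $[-1,1]$ cannot increase the risk, so
$$
[\operatorname{Reg}(\widehat m_{K,J})]_+\le Z_1+Z_2+Z_3+C\|\widetilde g-g\|_Q^2 .
$$
By (5),
$$
\sum_{j<J}\frac{k_j^{-2\gamma}}{\lambda_j}+\frac1n\sum_j\lambda_j^2k_j\lesssim\frac KN+\sum_{j<J}\Big(\frac{k_j^{1-4\gamma}}n\Big)^{1/3}.
$$
Taking expectations proves the theorem. ∎

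### B.2 Proof of Theorem 4

The first two entries of the minimum in (1) show that $\delta^2\le\rho_H\le3N^{-\gamma/(1+\gamma)}$. If source observations were discarded, the value of $\rho_H$ at the reduced sample size is $O(1/n)$. We may therefore assume $\log N\lesssim\log n$. By Lemma 1(i), the final aggregation then costs $O(r^2)$.

Let $K$ be the smallest power of $2^d$ exceeding $N\rho_H$. It satisfies (4), and $K/N\lesssim\rho_H$. Let $J$ be the first index with $\Delta k_J^{-\gamma}\le\rho_H$. Then $J\lesssim\log N$.

For $j<J$, both $k_j/N$ and $\Delta k_j^{-\gamma}$ exceed $\rho_H$. Definition (1) forces $(k_j^{1-4\gamma}/n)^{1/3}\le\rho_H$. These numbers form a geometric progression whose ratio differs from one unless $\gamma=1/4$. Their sum is thus $O(\rho_H)$, or $O(\rho_H\log n)$ when $\gamma=1/4$. Theorem 3 completes the proof. ∎

### B.3 Proof of Theorem 5

Let $\rho_k$ denote the minimum inside (1). Restricting $k$ to $d$-th powers changes its supremum by at most a constant factor.

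If $\rho_k<k^{-2\gamma}$, then $\rho_k\le\min\{k/N,k^{-2\gamma}\}\le\delta^2$, which is covered by (10).

Otherwise, take $a=c_1\rho_kk^\gamma$ in (6). Then $\varepsilon\le a\le c_1\Delta$, and
$$
Na\varepsilon=c_1^2N\rho_k\le c_1^2k,\qquad na^3\le c_1^3k^{1-\gamma}=c_1^2k\varepsilon.
$$
By (9), the regret is at least $c_1^2v\rho_k/2$. This proves the first claim.

For the Hölder head class, fix $g(x)=x_1/2$ and let $m=h\circ g$ with $h$ varying. The source sample is uninformative, and the problem is ordinary regression with smoothness $\alpha$ in dimension $b$. Its minimax risk is at least of order $r^2$, by the hypercube argument behind (10). Theorem 4 gives the matching upper bound. ∎

### B.4 Proof of Theorem 6

For (a) and (b), use (6) with $a=\Delta/4$ and $k\ge k_*$. Since $\Delta\ge\delta$, we have $\varepsilon\le a$.

Put $\eta=\varepsilon v/8$. Let $h'$ be the point nearest to $\widehat h$ in a minimal $\eta$-net of $\mathcal H$, and let $m'=h'\circ\widehat s$. Then $\|\widehat m-m'\|_\infty\le\eta$. Let $W$ consist of the source sample and $h'$. The function $m'$ is determined by $W$, and (8) gives
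$$
\mathbb E\|\bar\phi\|_2^2\lesssim\frac{N\varepsilon^2+\varepsilon^{-1/\gamma_h}}k.\tag{20}
$$

**Part (a).** The function $h'(\cdot,0)$ does not depend on $x_1$, so it is orthogonal to every $\psi_c$. Also $|m'-h'(\cdot,0)|\le A|\widehat s|$ and $\mathbb E\|\widehat s\|_2^2\lesssim\delta^2$. By (20),
$$
\mathbb E\langle\phi,m'\rangle=\mathbb E\langle\bar\phi,m'\rangle\lesssim\varepsilon\sqrt{k_*/k}+\delta\,k^{(\gamma/\gamma_h-1)/2}.
$$
Take $k$ to be the smallest $d$-th power above $\kappa k_*$, for a large constant $\kappa$. Since $\gamma_h>\gamma$, we get $\mathbb E\langle\phi,m'\rangle\le\eta$ for large $N$. Then (7) gives
$$
\mathbb E\operatorname{Reg}(\widehat m)\ge a\varepsilon v-4a\eta=a\varepsilon v/2\gtrsim\Delta\delta .
$$

**Part (b).** Use $\|\widehat m\|_2^2\ge\|m'\|_2^2/2-\eta^2$ in (7), condition on $W$, and complete the square:
$$
\mathbb E\operatorname{Reg}(\widehat m)\ge a\varepsilon v/2-2a^2\,\mathbb E\|\bar\phi\|_2^2.
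$$
Take $k$ to be the smallest $d$-th power above $\kappa(N\Delta)^{1/(1+\gamma)}$. This is at least $k_*$. By (20),
$$
\frac a\varepsilon\,\mathbb E\|\bar\phi\|_2^2\lesssim\kappa^{-1-\gamma}+\varepsilon^{1/\gamma-1-1/\gamma_h}.
$$
The right side is arbitrarily small for large $\kappa$ and $N$. The regret is therefore at least of order $a\varepsilon\asymp(\Delta N^{-\gamma})^{1/(1+\gamma)}$.

**Part (c).** Let $k$ be the smallest $d$-th power above $k_*$. Give the learner $s=0$, which satisfies $\|s-g\|_\infty\le\varepsilon\le\delta$. Take $a=c_1\min\{\Delta,(k^{1-\gamma}/n)^{1/3}\}$. Then $a\ge\varepsilon$ and $na^3\le c_1^2k\varepsilon$. Applying (9) with no source sample gives regret at least of order
$$
a\varepsilon\asymp\min\{\Delta\delta,\ \delta^2(N/n)^{1/3}\}.\qquad∎
$$

## C Proofs of auxiliary results

### C.1 Proof of Lemma 1

Write $\mathbb Q$ for the joint target law and $\mathbb Q_n$ for the empirical measure of the fold.

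**Step I: A maximal inequality.** Let $\mathcal V$ be a class with $|V|\le1$ and $\mathbb QV^2\le\sigma^2$ for all its members. Suppose its entropy is at most a nonincreasing function $E(t)\ge1$. Then
$$
\mathbb E\sup_{V\in\mathcal V}|(\mathbb Q_n-\mathbb Q)V|\lesssim\mathcal D(\sigma,E):=\sum_{t=1,\frac12,\frac14,\dots}\Big[(t\wedge\sigma)\sqrt{\tfrac{E(t)}n}+t\min\Big\{\tfrac{E(t)}n,\sqrt{\tfrac{E(t)}n}\Big\}\Big].\tag{21}
$$

To see this, take the nearest point to $V$ in a $t$-net and soft-threshold it at level $t$. The result $V_t$ satisfies $|V_t|\le|V|$, $|V_t-V|\le2t$ and $V_1=0$. The increments $V_t-V_{2t}$ sum to $V$. Each has sup norm at most $6t$ and $L_2$ norm at most $2\sigma\wedge6t$, and ranges over at most $e^{2E(t)}$ functions. At each scale, use the better of the Bernstein and Hoeffding maximal inequalities. Summing gives (21).

The functional $\mathcal D$ is subadditive in $E$. Since $\gamma_h>1/2$, geometric summation gives
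$$
\mathcal D(\sigma,t^{-1/\gamma_h})\lesssim\frac{\sigma^{1-1/(2\gamma_h)}}{\sqrt n}+n^{-\gamma_h}+\frac{\log n}n\lesssim\sigma^2+r^2.\tag{22}
$$
For $k_*\le k\le8n$ and $\gamma\ne1/2$, split the sum at $\delta$ and $k^{-\gamma}$ to get
$$
\mathcal D(\delta,t^{-1/\gamma}\wedge k)\lesssim\frac{k_*^{1/2-\gamma}+k^{1/2-\gamma}}{\sqrt n}+\frac{k^{1-\gamma}+\log n}n.\tag{23}
$$
Here $k^{1-\gamma}/n\lesssim k^{1/2-\gamma}/\sqrt n$. When $\gamma=1/2$, the $O(\log n)$ middle terms are equal, which produces the logarithm.

**Step II: The basic inequality.** Lemma 1 of Liang, Rakhlin and Sridharan (2015) states that, for every $f\in\mathcal F$,
$$
\mathbb Q_n(y-f)^2-\mathbb Q_n(y-\widehat f)^2\ge\tfrac1{18}\mathbb Q_n(\widehat f-f)^2.
$$
For a function $e$, put $V_e=2(y-f)e-\frac{19}{18}e^2$. For $e=\widehat f-f$, the inequality says that $\mathbb Q_nV_e\ge0$. Also $R(\widehat f)-R(f)=-\mathbb QV_e-\frac1{18}\|e\|_Q^2$. Hence
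$$
Z\le\sup_e\Big[(\mathbb Q_n-\mathbb Q)V_e-\tfrac1{36}\|e\|_Q^2\Big]_+,\tag{24}
$$
where $e$ ranges over $\lambda f_1+(1-\lambda)f_2-f$ with $f_1,f_2\in\mathcal F$ and $\lambda\in[0,1]$.

We have $V_0=0$ and $|V_e-V_{e'}|\lesssim|e-e'|$. For a finite set $\mathcal U$ of functions bounded by $2$ and a fixed $c>0$, Bernstein's inequality therefore gives
$$
\mathbb E\max_{e\in\mathcal U}\big[(\mathbb Q_n-\mathbb Q)V_e-c\|e\|_Q^2\big]_+\lesssim\frac{\log(2|\mathcal U|)}n.\tag{25}
$$

**Step III: The three cases.** For (i), discretize $\lambda$ at spacing $1/n$ and apply (25).

For (ii), the functions $e$ have entropy $O(t^{-1/\gamma_h})$. Let $e^\circ$ be the nearest point in an $r$-net, so that $\|e\|_Q^2\ge\|e^\circ\|_Q^2/2-r^2$. By (25), the net contributes $O(r^{-1/\gamma_h}/n)=O(r^2)$. By (21) and (22), the differences $V_e-V_{e^\circ}$ also contribute $O(r^2)$. This argument works with any positive constant in place of $1/36$.

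For (iii), let $e^s$ be obtained from $e$ by replacing the source functions in $f_1$, $f_2$ and $f$ with $s$. Then $\|e-e^s\|_Q\lesssim\delta$, and so $\|e\|_Q^2\ge\|e^s\|_Q^2/2-C\delta^2$. As in (ii), the functions $e^s$ contribute $O(r^2)$ to (24). The differences $V_e-V_{e^s}$ have $L_2$ norm $O(\delta)$ and entropy $O\big(t^{-1/\gamma_h}+(t^{-1/\gamma}\wedge k)\big)$. Applying (21)–(23) completes the proof. ∎

### C.2 Proof of Lemma 2

We have $\|\phi\|_2^2=v$, and the identity head has squared error $(a-\varepsilon)^2v$. Expanding $\|\widehat m-a\phi\|_2^2$ and using $2a\varepsilon-\varepsilon^2\ge a\varepsilon$ gives (7).

The Kullback–Leibler divergence of a sign with mean $b$ from a uniform sign lies between $b^2/2$ and $b^2$. The lower bound and the independence of the $\theta_c$ give
$$
\mathbb E\|\bar\phi\|_2^2=\frac vk\sum_c\mathbb E\big(\mathbb E[\theta_c\mid W]\big)^2\le\frac{2v}k\sum_cI(\theta_c;W)\le\frac{2v}kI(\theta;W),
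$$
which is (8).

Mutual information is at most the average divergence from any fixed reference law. Take the law with uniform covariates and uniform signs as responses. Each source observation then contributes at most $\varepsilon^2$, and each target observation at most $a^2$.

Finally, let $W$ be all the data. Conditioning on $W$ in (7) and completing the square gives
$$
\mathbb E\operatorname{Reg}(\widehat m)\ge a\varepsilon v-a^2\,\mathbb E\|\bar\phi\|_2^2\ge v\Big[a\varepsilon-\frac{2a^2(N\varepsilon^2+na^2)}k\Big],
$$
which implies (9). ∎
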